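\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\inner}[1]{\langle #1\rangle}
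\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\THR}{\mathrm{THR}}
\newcommand{\MAJ}{\mathrm{MAJ}}

\title{When Small Variance Meets Large Weights:\\
Smaller Depth-Two Networks for Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach and Shalev-Shwartz showed that a distribution family of small variance
induces a function that narrow depth-two networks of bounded norm cannot
approximate. For parities, the variance is $2^{-n}$ and the induced function is
inner product mod~2. We study how far this bound on the width can be pushed. For
polynomial norms we raise it from $2^{2n/3}$ to $2^n$, which is optimal up to
polynomial factors. We then show that large weights in either layer save an
exponential factor. Inner product has depth-two threshold circuits of size
$\poly(n)\,(3/2)^n$, of size $O(1.633^n)$ with unit output weights, and of size
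$O(1.690^n)$ with polynomial hidden weights. The best earlier bounds known to us
have bases $1.682$, $1.899$ and $2$. Finally, when the same family is written in
a one-hot encoding of polynomial length, width $(5/4)^{n+o(n)}$ suffices. This is
exponentially below the $2^{n/2}/\poly(n)$ neurons that are necessary as soon as
one of the two layers has polynomial weights.
\end{abstract}

\noindent\textbf{Keywords:} hardness of approximation, neural networks,
threshold circuits, inner product, parities

\section{Introduction}

Let $\ca=\{(f_\z,\cd_\z)\}$ be a family of labeled distributions, where
$f_\z:\{\pm1\}^n\to\{\pm1\}$ is a target function, $\cd_\z$ is a distribution over
its inputs, and the index $\z$ ranges over a subset of $\{\pm1\}^n$. The family
\emph{induces} one function $F(\x,\z)=f_\z(\x)$, and one distribution $\cd'$,
which draws $\z$ uniformly and then $\x\sim\cd_\z$. We wish to approximate $F$ by
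a depth-two network of width $k$,
\begin{equation}\label{eq:net}
g(\x,\z)=\sum_{i=1}^k u_i\,\sigma\big(\inner{\bw^{(i)},\x}+\inner{\bv^{(i)},\z}+b_i\big),
\end{equation}
so that the loss $L_{F(\cd')}(g)=\E_{\cd'}\,\ell(g(\x,\z),F(\x,\z))$ is small.

Malach and Shalev-Shwartz \cite{MS} identified an obstruction, the
\emph{variance} of the family:
\[
\Var(\ca)=\sup_{\norm{\phi}_\infty\le1}\ \E_{\z}\Big(\E_{\x\sim\cd_\z}f_\z(\x)\phi(\x)\Big)^2 .
\]
For $1$-Lipschitz activations, weights of norm at most $R$, and convex
$1$-Lipschitz losses with $\ell(0,y)=\ell_0$ and $\ell'(0,y)=-y$, they proved:
\begin{equation}\label{eq:ms}
L_{F(\cd')}(g)\ \ge\ \ell_0-6\sqrt{k}\,R^2n^{5/6}\,\Var(\ca)^{1/3}.
\end{equation}
Their first application is to the parities under the uniform distribution. Here
$\Var(\ca)=2^{-n}$ and $F$ is inner product mod~2, so a network of polynomial
norm needs $2^{2n/3}/\poly(n)$ neurons to improve noticeably on the zero
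predictor.

One may hope to strengthen Eq.~\eqref{eq:ms} in two ways: by raising the
\emph{exponent} of the variance, and by removing the bound on the \emph{weights}.
In this work we find the best exponent, and we give constructions that limit what
can survive without the bound on the weights. Specifically:
\begin{enumerate}
\item The exponent $1/3$ can be replaced by $1/2$, and by nothing larger. For
polynomial norms, the width needed for inner product is $2^n$ up to polynomial
factors (Theorem~\ref{thm:bounded}).
\item With unrestricted weights, width $O(n^3(3/2)^n)$ gives zero hinge loss on
inner product (Theorem~\ref{thm:free}).
\item With output weights $\pm1$, width $O(n^2(8/3)^{n/2})$ suffices, and after
scaling the network approximates the function pointwise (Theorem~\ref{thm:out}).
\item With integer hidden weights of size $O(n^3)$, width $O(1.690^n)$ suffices
(Theorem~\ref{thm:hid}).
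\item For an encoding of the parities by strings of length at most $n^2$, width
$(5/4)^{n+o(n)}$ suffices (Theorem~\ref{thm:enc}). Hence, for unrestricted
weights, no lower bound of the form $\Var(\ca)^{-c}$ with $c\ge0.322$ holds for
all orthogonal families.
\end{enumerate}
The first item is a short sharpening of Eq.~\eqref{eq:ms}, and the constructions
are our main contribution. Items 2--4 are also upper bounds for inner product in
three classical models of depth-two threshold circuits (see
Table~\ref{tab:main}). Item 5 goes below $\Var(\ca)^{-1/2}$, the bound given both
by discrepancy and by sign-rank. We do not prove that the bases in items 2--5 are
optimal.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Weights & Known lower bound & Earlier upper bound & This work\\
\hline
small hidden ($\THR\circ\MAJ$) & $2^{n/2}$ \cite{For,FKL} & $2^n$ (folklore) & $1.690^n$\\
small output ($\MAJ\circ\THR$) & $2^{n/2}$ (Prop.~\ref{prop:sqrt}) & $1.899^n$ \cite{Ama} & $1.633^n$\\
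unrestricted ($\THR\circ\THR$) & & $1.682^n$ \cite{Ama} & $1.5^n$\\
unrestricted, block encoding & & $2^{n/2}$ (Prop.~\ref{prop:sqrt}) & $1.25^{\,n+o(n)}$\\
\hline
\end{tabular}
\caption{Width needed for inner product on $n+n$ bits, omitting polynomial
factors. Lower bounds for unrestricted weights are not addressed here.}
\label{tab:main}
\end{table}

\section{Related Work}

We review the lower bounds against which our constructions should be measured,
and then the earlier constructions and the ideas that we borrow.

\subsection{Hardness of Approximation}

\paragraph{Bounded Weights} Hajnal et al.\ \cite{HMPST} proved that inner product
is hard for depth-two threshold circuits with small output weights, by bounding
its correlation with a single gate. Nisan \cite{Nis} recast such arguments in
terms of communication. Martens et al.\ \cite{Mar} gave lower bounds for inner
product with real-valued activations. Eq.~\eqref{eq:ms} extends this line to
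convex losses and arbitrary families. Its proof rounds the hidden weights to a
grid, which is where the exponent $1/3$ comes from. We replace the rounding by
Bernstein's classical argument that a Lipschitz function has an absolutely
convergent Fourier series.

\paragraph{Large Weights} Forster's sign-rank bound \cite{For} handles arbitrary
output weights when the hidden weights are small integers \cite{FKL}. Large
weights are known to help for other functions: see Goldmann, H{\aa}stad and
Razborov \cite{GHR}, and Chattopadhyay and Mande \cite{CM}, who found a short
decision list of equalities with exponential sign-rank. Those functions were
designed for the purpose. Our concern is the family of parities, which is exactly
orthogonal under one fixed distribution.

\subsection{Constructions}

\paragraph{Circuits for Inner Product} The closest work is that of Amano
\cite{Ama}. He improved the folklore size $O(2^n)$ to $O(1.682^n)$ for
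unrestricted weights and to $O(1.899^n)$ for small output weights. He also proved
an $\Omega((1.5-\epsilon)^n)$ lower bound for \emph{symmetric} bottom gates. That
model does not contain our circuits, so his bound does not show that our base
$3/2$ is optimal. For depth-three circuits with bottom fan-in two, the optimal
base is $9/5$ \cite{GGM,GKPRT}. As in those works, we look for one gate that
handles many inputs and then cover the domain by random copies of it.

\paragraph{Equalities and Hashing} Merging several linear equations into one is a
basic tool for exact threshold circuits \cite{HP}. Williams \cite{Wil} studies
representations of disjointness by few equalities. Witnessing a Hamming distance
by a random sign vector is a standard color-coding step, and sign-rank
$2^{O(t)}$ for distance $t$ appears in \cite{GHIS}. The hash function of
Section~\ref{sec:enc} is built by correlated sampling \cite{KT,Hol}. Its use is
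in the spirit of the filters of May and Ozerov \cite{MO} and the sparse covers of
Nederlof and W\k{e}grzycki \cite{NW}.

\section{Problem Setting}

Except in the lower bound of Theorem~\ref{thm:bounded}, the family consists of
the parities $f_\z(\x)=\prod_{i:z_i=-1}x_i$ under the uniform distribution, so
that
\[
F(\x,\z)=(-1)^{|\{i\,:\,x_i=z_i=-1\}|}.
\]
We take $n\ge4$ to be even. The odd case follows by fixing one pair of inputs to
$+1$. We use the following terms for a network of the form~\eqref{eq:net}:
\begin{itemize}
\item It is \textbf{$R$-bounded} if $\sigma$ is $1$-Lipschitz, $\sigma(0)=0$, and
$\norm{\bu}_2,\norm{\bw^{(i)}}_2,\norm{\bv^{(i)}}_2,|b_i|\le R$ for all $i$.
\item It is a \textbf{threshold network} if $\sigma(t)=\min\{1,\max\{0,t\}\}$ and
its \emph{hidden weights} $\bw^{(i)},\bv^{(i)},b_i$ are integers. Each neuron is
then a threshold gate. The $u_i$ are its \emph{output weights}.
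\item It \textbf{separates} $F$ if $F(\x,\z)\,g(\x,\z)\ge1$ on every input. Its
hinge loss $\max\{0,1-Fg\}$ is then zero everywhere.
\end{itemize}

\begin{remark}
The activation of a threshold network is a difference of two ReLUs, so every
construction below gives a ReLU network of twice the width. Once the weights are
unrestricted, some activation has to be fixed: a single neuron with weights $2^i$
and a tailor-made activation computes any function.
\end{remark}

\begin{remark}
In \cite{MS} the whole vector of biases has norm at most $R$, and $\sigma(0)=0$ is
used implicitly. Our lower bound therefore covers their networks. For the
matching construction, the biases can be absorbed into a constant input
coordinate, which does not change the variance.
\end{remark}

\section{Approximation of Inner Product}

For an input $(\x,\z)$, let $d$ be the Hamming distance between $\x$ and $\z$,
and let $m$ be the total number of entries equal to $-1$. The number of indices
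with $x_i=z_i=-1$ is $(m-d)/2$, so:
\begin{equation}\label{eq:md}
F=\sg(m,d),\qquad\text{where }\ \sg(\mu,t):=(-1)^{\lfloor(\mu-t)/2\rfloor}.
\end{equation}
Since $m$ is an affine function of the input, the difficulty lies in $d$. Define
$\bp=(\x+\z)/2$ and $\bq=(\x-\z)/2$. These vectors lie in $\{-1,0,1\}^n$ and have
complementary supports, of sizes $n-d$ and $d$. Hence every $\bs\in\{\pm1\}^n$
satisfies:
\begin{equation}\label{eq:wit}
\inner{\bs,\bq}\le d,\qquad \inner{\bs,\bp}\le n-d .
\end{equation}
A linear equation can thus certify a one-sided bound on $d$, and large output
weights can select the best certified bound. We now make this precise.

An \emph{$(N,M)$-test} is the indicator of a system $A_1=\dots=A_N=0$, where each
$A_j$ is an affine function of the input, has coefficients in $\frac12\mathbb Z$,
and takes integer values in $[-M,M]$. A test \emph{fires} where it equals $1$.
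All tests in this section have $M=2n$.

\begin{lemma}\label{lem:test}
An $(N,M)$-test is the difference of two threshold neurons. If the domain is the
full cube, their hidden weights are at most $2(M+1)^N$ in absolute value.
\end{lemma}
\begin{proof}
Let $A=\sum_j(M+1)^{j-1}A_j$. If $A=0$ and $A_j$ is the first nonzero term, then
$M+1$ divides $A_j$, which is impossible. So the test is
$\mathbf 1[A=0]=\sigma(2A+1)-\sigma(2A)$. On the full cube, each coefficient of
$A_j$ is a Fourier coefficient, and so is at most $M$ in absolute value.
\end{proof}

\begin{lemma}\label{lem:rank}
Suppose that each of $r$ tests $T$ is given a sign $\varepsilon(T)$ and an integer
priority $\rho(T)\ge0$. Assume that on every input some test fires, and that all
firing tests of highest priority have sign $F(\x,\z)$. Then a threshold network
of width $2r$ separates $F$.
\end{lemma}
\begin{proof}
Take $g=\sum_T(r+1)^{\rho(T)}\varepsilon(T)\,T$, and let $\rho$ be the highest
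priority that fires. If $\rho=0$, then $Fg\ge1$ is immediate. Otherwise
$Fg\ge(r+1)^\rho-r(r+1)^{\rho-1}\ge1$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that a random object is good for each of at most $4^n$ points with
probability at least $\pi$. Then some list of $\lceil2n/\pi\rceil$ objects contains
a good one for every point.
\end{lemma}
\begin{proof}
A list of independent samples fails with probability at most $4^ne^{-2n}<1$.
\end{proof}

\subsection{Approximation using Bounded Weights}

We first settle the regime of Eq.~\eqref{eq:ms}, which serves as the baseline for
the rest of the paper.

\begin{theorem}\label{thm:bounded}
Let $\ca$ be any family, and let $\ell$ be a convex loss with $\ell(0,y)=\ell_0$
and $\ell'(0,y)=-y$. Every $R$-bounded network of width $k$ satisfies:
\[
L_{F(\cd')}(g)\ \ge\ \ell_0-7\sqrt{k}\,R^2\sqrt{n}\,\Var(\ca)^{1/2}.
\]
Conversely, inner product is computed exactly by an $O(n^2)$-bounded network of
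width $O(n^22^n)$.
\end{theorem}

\begin{proof}
By convexity, $L_{F(\cd')}(g)\ge\ell_0-\E[Fg]$. Fix one neuron, with weights
$\bw,\bv,b$, and put $M=2R\sqrt n$. Then $t=\inner{\bw,\x}+\inner{\bv,\z}$ lies in
$[-M,M]$. Extend $\tau(t)=\sigma(t+b)$ from this interval, by reflection at its
endpoints, to a $1$-Lipschitz function of period $4M$. Write
$\tau(t)=\sum_jc_je^{\ii\omega_jt}$ with $\omega_j=\pi j/(2M)$. Parseval's identity
for $\tau'$ gives $\sum_j\omega_j^2|c_j|^2\le1$, so by Cauchy--Schwarz:
\[
\sum_{j\ne0}|c_j|\le\Big(\sum_{j\ne0}\omega_j^{-2}\Big)^{1/2}=\frac{2M}{\sqrt3}.
\]
Also $|c_0|\le M/2+R\le M$, because $|\tau(t)|\le|t|+R$ on $[-M,M]$. For every
real $\omega$, applying the definition of the variance to a cosine and to a sine
gives:
\[
\big|\E[Fe^{\ii\omega t}]\big|
\le\E_\z\Big|\E_{\x\sim\cd_\z}f_\z(\x)e^{\ii\omega\inner{\bw,\x}}\Big|
\le\sqrt{2\Var(\ca)} .
\]
Hence $|\E[F\tau(t)]|\le(1+2/\sqrt3)M\sqrt{2\Var(\ca)}\le7R\sqrt{n\Var(\ca)}$. The
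lower bound follows from $\norm{\bu}_1\le\sqrt k\,R$.

For the converse, Eq.~\eqref{eq:md} gives:
\[
F=\ii^m(-\ii)^d=\ii^m\prod_{j=1}^n\Big(\frac{1-\ii}2+\frac{1+\ii}2x_jz_j\Big).
\]
Expand the product and take real parts. The term of a set $S\subseteq[n]$ has
absolute value at most $2^{-n/2}$. It depends only on $m$ and on the number of
entries $-1$ among $(x_j,z_j)_{j\in S}$. It is therefore a combination of at most
$(2n+1)^2$ tests of two equations, with coefficients at most $2^{-n/2}$ in
absolute value. By Lemma~\ref{lem:test}, the width is at most $2(2n+1)^22^n$ and
$\norm{\bu}_2=O(n)$. The linear coefficients of the two equations are $O(1)$, so
the entries of $\bw^{(i)},\bv^{(i)}$ are $O(n)$, and the biases are $O(n^2)$.
\end{proof}

For inner product, hinge loss at most $1-\epsilon$ thus requires
$k\ge\epsilon^22^n/(49nR^4)$. The converse shows that no bound of the form
$\ell_0-\sqrt k\,\poly(R,n)\Var(\ca)^c$ can hold with $c>1/2$.

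\subsection{Approximation using Unrestricted Weights}

We now drop the bound on the weights. A random sign vector attains
$\inner{\bs,\bq}=d$ with probability $2^{-d}$, which is as small as $2^{-n}$ in the
worst case. With large hidden weights there is a second way to certify that
$x_i\ne z_i$, namely the equation $p_i=0$. Mixing the two makes all inputs equally
easy.

\begin{theorem}\label{thm:free}
A threshold network of width $O(n^3(3/2)^n)$, with integer weights of size
$2^{O(n^2)}$, separates $F$.
\end{theorem}

\begin{proof}
For $\bs\in\{-1,0,1\}^n$, let $S=\{i:s_i=0\}$. For $0\le t\le n$ and
$0\le\mu\le2n$, consider the test:
\[
T_{\bs,t,\mu}:\qquad p_i=0\ \ \text{for all }i\in S,\qquad
|S|+\inner{\bs,\bq}=t,\qquad m=\mu .
\]
Give it priority $t$ and sign $\sg(\mu,t)$. If it fires, then $\x$ and $\z$ differ
on all of $S$ and on at least $\inner{\bs,\bq}$ other coordinates. So $t\le d$ and
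$\mu=m$.

Call $\bs$ good for an input if $s_i\in\{0,q_i\}$ whenever $q_i\ne0$, and
$s_i\in\{\pm1\}$ whenever $q_i=0$. In that case $T_{\bs,d,m}$ fires. Two of the
three values are allowed in each coordinate, so a uniform $\bs$ is good with
probability exactly $(2/3)^n$. Lemma~\ref{lem:cover} gives a list of
$\lceil2n(3/2)^n\rceil$ vectors, and we take all tests $T_{\bs,t,\mu}$ with $\bs$ in
the list.

On every input, the highest priority that fires is now $d$, and the firing tests
of that priority have sign $\sg(m,d)=F$. Lemma~\ref{lem:rank} completes the proof.
The bound on the weights holds because there are $2^{O(n)}$ tests, each with at
most $n+2$ equations and priority at most $n$.
\end{proof}

\subsection{Approximation using Small Output Weights}

The previous network has large weights in both layers. If the output weights are
small, priorities are no longer available. We use instead tests that are correct
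wherever they fire.

\begin{theorem}\label{thm:out}
For every $\epsilon\in(0,1)$, there are a number $\lambda\ge1$ and a threshold
network $g$, of width $O(\epsilon^{-2}n^2(8/3)^{n/2})$ and with output weights
$\pm1$, such that $g$ separates $F$ and $|g/\lambda-F|\le\epsilon$ on every input.
\end{theorem}

Split the variables into the $n/2$ groups $(x_{2j-1},z_{2j-1},x_{2j},z_{2j})$. For
$\bc\in\{\pm1\}^{2n}$, let $W_\bc$ be the set of inputs that sum to zero in every
group after coordinatewise multiplication by $\bc$. The theorem rests on the
following observation:

\begin{lemma}\label{lem:flat}
On $W_\bc$, the function $F$ agrees with a monomial or with the negation of one.
\end{lemma}
\begin{proof}
First let $\bc$ be the all-ones vector, and consider a group that sums to zero. If
$x_{2j}=z_{2j}$, then exactly one of its two pairs is $(-1,-1)$. Otherwise neither
is. So $F=\prod_j(-x_{2j}z_{2j})$ on this set. Next, negating $x_i$ multiplies $F$
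by $z_i$, and negating $z_i$ multiplies $F$ by $x_i$. Multiplying the input by a
fixed $\bc$ therefore multiplies $F$ by a signed monomial, and the general case
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
A monomial is determined by how many of its variables equal $-1$. So by
Lemma~\ref{lem:flat}, $F\cdot\mathbf 1_{W_\bc}$ is a signed sum of at most $2n+1$
tests. Each consists of the $n/2$ equations of $W_\bc$ and one equation for this
count.

Six of the sixteen vectors in $\{\pm1\}^4$ sum to zero. Hence a fixed input lies
in $W_\bc$ with probability $(3/8)^{n/2}$ for uniform $\bc$. Draw
$K=\lceil6n\epsilon^{-2}(8/3)^{n/2}\rceil$ independent vectors $\bc$, and let
$C(\x,\z)$ count the sets $W_\bc$ that contain the input. Its mean is
$\lambda=K(3/8)^{n/2}\ge6n/\epsilon^2$. By the Chernoff bound,
\[
\Pr\big[\,|C(\x,\z)-\lambda|>\epsilon\lambda\,\big]\le2e^{-\epsilon^2\lambda/3}\le2e^{-2n}<4^{-n}.
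\]
So for some choice of the vectors, $|C-\lambda|\le\epsilon\lambda$ everywhere, and
in particular $C\ge1$. The network $g=\sum_\bc F\cdot\mathbf 1_{W_\bc}=FC$ has
width at most $2(2n+1)K$ and has both properties.
\end{proof}

\begin{remark}\label{rem:square}
Large hidden weights are necessary here. If they are integers of size at most $R$,
then $\inner{\bv^{(i)},\z}$ takes at most $2Rn+1$ values, so the matrix
$[g(\x,\z)]$ has rank at most $k(2Rn+1)$. All singular values of $[F(\x,\z)]$ are
equal, so the Eckart--Young theorem gives $\E(g-F)^2\ge1-k(2Rn+1)2^{-n}$, whatever
the output weights are.
\end{remark}

\subsection{Approximation using Small Hidden Weights}

By Remark~\ref{rem:square}, small integer hidden weights force width
$2^n/\poly(n)$ under the square loss. We now show that under the hinge loss they
do not.

\begin{theorem}\label{thm:hid}
Let $\gamma=1/\log_2(5/2)=0.7564\ldots$, so that $2^\gamma<1.690$. A threshold
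network of width $O(n^62^{\gamma n})$, with hidden weights of size $O(n^3)$,
separates $F$.
\end{theorem}

Each test may now contain only a constant number of equations. By
Eq.~\eqref{eq:wit}, we can find $d$ from $\bq$, which is cheap when $d$ is small,
or from $\bp$, which is cheap when $d$ is large. Each method may give wrong answers
outside its range, so neither can simply be given priority. We resolve this by
guarding the second method with an equation that can hold only inside its range.

\begin{lemma}\label{lem:signs}
For every real $h\ge0$, there is a set $\cs_h\subseteq\{\pm1\}^n$ of size at most
$\lceil2n2^h\rceil$ such that every $\by\in\{-1,0,1\}^n$ with $\norm{\by}_1\le h$
has some $\bs\in\cs_h$ with $\inner{\bs,\by}=\norm{\by}_1$.
\end{lemma}
\begin{proof}
A uniform $\bs$ succeeds with probability at least $2^{-h}$. Apply
Lemma~\ref{lem:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hid}]
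Fix an integer $t$ with $\gamma n<t\le n$. Since $\sum_j\binom tj4^{-j}=(5/4)^t$,
there is an index $j_t$ with
\begin{equation}\label{eq:jt}
\binom t{j_t}4^{-j_t}\ge\frac{(5/4)^t}{n+1}.
\end{equation}
Put $\theta_t=t-2j_t$. On an input with $d=t$, a uniform $\bs\in\{\pm1\}^n$
satisfies $\inner{\bs,\bq}=\theta_t$ with probability $\binom t{j_t}2^{-t}$. By
Lemma~\ref{lem:cover}, some set $\cg_t$ of at most
$\lceil2n2^t/\binom t{j_t}\rceil$ vectors contains such an $\bs$ for every input
with $d=t$.

We use two kinds of tests, in which $0\le a\le n$ and $0\le\mu\le2n$:
\begin{itemize}
\item \emph{Plain tests}, for $\bs\in\cs_{\gamma n}$. The equations are
$\inner{\bs,\bq}=a$ and $m=\mu$. The priority is $a$ and the sign is $\sg(\mu,a)$.
\item \emph{Guarded tests}, for $\gamma n<t\le n$, $\bs\in\cg_t$ and
$\bs'\in\cs_{n-\theta_t}$. The equations are $\inner{\bs,\bq}=\theta_t$,
$\inner{\bs',\bp}=a$ and $m=\mu$. The priority is $n+1+a$ and the sign is
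$\sg(\mu,n-a)$.
\end{itemize}

Suppose that a guarded test with parameters $t,\bs$ fires. By Eq.~\eqref{eq:wit},
$d\ge\theta_t$, so $\norm{\bp}_1=n-d\le n-\theta_t$. By Lemma~\ref{lem:signs}, a
guarded test with the same $t,\bs$ and with $a=n-d$ also fires. No guarded test
with larger $a$ can fire, again by Eq.~\eqref{eq:wit}. So the firing tests of
highest priority have sign $\sg(m,d)$.

Suppose instead that no guarded test fires. Then $d\le\gamma n$. Indeed, otherwise
some $\bs\in\cg_d$ satisfies $\inner{\bs,\bq}=\theta_d$, and the argument just given
produces a guarded test that fires. By Lemma~\ref{lem:signs} and
Eq.~\eqref{eq:wit}, the highest priority of a firing plain test is now $d$, and the
sign is again $\sg(m,d)$. So Lemma~\ref{lem:rank} applies.

It remains to count. By Eq.~\eqref{eq:jt} and the identity $2^n=(5/2)^{\gamma n}$:
\[
|\cg_t|\,|\cs_{n-\theta_t}|
\le O(n^2)\,\frac{2^t}{\binom t{j_t}}\,2^{n-t+2j_t}
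\le O(n^3)\,2^n\Big(\frac45\Big)^{t}
\le O(n^3)\,2^{\gamma n}.
\]
There are $O(n^3)$ triples $(t,a,\mu)$, and there are $O(n^32^{\gamma n})$ plain
tests. Every test has at most three equations, so Lemma~\ref{lem:test} bounds the
hidden weights by $2(2n+1)^3$.
\end{proof}

\section{General Encodings}\label{sec:enc}

The variance of a family does not depend on how its inputs and its members are
written as strings, and Eq.~\eqref{eq:ms} depends on the encoding only through a
polynomial in its length. An extension of Eq.~\eqref{eq:ms} to unrestricted weights
would therefore have to hold for every encoding of polynomial length. In this
section we use this freedom.

Split $[n]$ into $J=\lceil n/\beta\rceil$ intervals of even length at most
$\beta=2\lfloor\frac12\log_2n\rfloor$, and write $\x=(\x^1,\dots,\x^J)$
accordingly. The \emph{block encoding} $\Enc(\x)$ has one coordinate for each block
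and each possible value of that block. The coordinate is $+1$ if the block takes
that value, and $-1$ otherwise. The length of the encoding is
$n'\le J2^\beta\le n^2$. Define:
\[
\widehat F(\Enc(\x),\Enc(\z))=F(\x,\z).
\]
This is the function induced by a relabeled copy of the parities, which is still
orthogonal and has variance $2^{-n}$. No coordinate of the new input depends on
both $\x$ and $\z$. Any sum of integer-valued functions of single blocks is affine
in the new input, with coefficients in $\frac12\mathbb Z$, and so may be used in a
test.

\subsection{Hardness of Approximation when One Layer is Small}

The following bounds are obtained by standard arguments \cite{HMPST,Nis,FKL}. We
include them in order to compare with the next construction.

\begin{proposition}\label{prop:sqrt}
Suppose that a threshold network of width $k$ separates $F$ or $\widehat F$. If all
its output weights, or all its hidden weights, are at most $R\ge1$ in absolute
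value, then $k\ge2^{n/2}/(3Rn^2)$. Conversely, a threshold network of width
$O(n^22^{n/2})$ with output weights $\pm1$ computes $\widehat F$ exactly.
\end{proposition}

\begin{proof}
A neuron has the form $\mathbf 1[A(\x)>B(\z)]$. After replacing values by their
positions in sorted order, we may assume that $A$ and $B$ are $(n+1)$-bit integers.
Split the support of the neuron according to the first bit in which they differ.
Each of the $n+1$ parts is a union of rectangles $X_c\times Z_c$, where the $X_c$
are disjoint and the $Z_c$ are disjoint. The matrix of $F$ has spectral norm
$2^{n/2}$, so the sum of $F$ over one part is at most
$2^{n/2}\sum_c\sqrt{|X_c||Z_c|}\le2^{3n/2}$ in absolute value. For small output
weights this gives $1\le\E[Fg]\le kR(n+1)2^{-n/2}$.

For small hidden weights, the matrix of $g$ has rank at most $k(2Rn^2+1)$, as in
Remark~\ref{rem:square}. Forster's theorem \cite{For} states that a real matrix
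with the sign pattern of a $2^n\times2^n$ Hadamard matrix has rank at least
$2^{n/2}$.

For the converse, partition the inputs into the $2^{n/2}$ sets given by the
equations $x_{2j-1}x_{2j}=c_jz_{2j-1}z_{2j}$, where $\bc\in\{\pm1\}^{n/2}$. These
equations are affine in the encoding. On each set, $d\bmod4$ is determined by the
monomial $\prod_{j:c_j=1}x_{2j}z_{2j}$. By Eq.~\eqref{eq:md}, the restriction of
$F$ to the set is a signed sum of at most $(2n+1)^2$ tests.
\end{proof}

\subsection{Approximation when Both Layers are Large}

\begin{theorem}\label{thm:enc}
A threshold network of width $(5/4)^n\cdot2^{O(n\log\log n/\log n)}$ separates
$\widehat F$.
\end{theorem}

In Theorem~\ref{thm:free}, each test tries one fixed vector $\bs$. Here a test
computes one candidate from $\x$ and another from $\z$, and checks that the two
are equal. In this way a single test tries exponentially many vectors, each on a
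different set of inputs. The candidates come from the following hash function:

\begin{lemma}\label{lem:hash}
For every $r\ge1$, there is a random map $\alpha:\{\pm1\}^r\to\{\pm1\}^r$ such that
for all $\x,\z\in\{\pm1\}^r$, with Hamming distance $d$:
\[
\Pr\big[\alpha(\x)=\alpha(-\z)\ \text{ and }\ \inner{\alpha(\x),\x-\z}=2d\big]
\ \ge\ \frac{(4/5)^r}{4(r+1)} .
\]
\end{lemma}

\begin{proof}
Let $P_\x$ be the law of the vector obtained by negating each coordinate of $\x$
independently with probability $1/5$. Draw an infinite sequence of independent
pairs $(\bs_j,\xi_j)$, uniform in $\{\pm1\}^r\times[0,1]$. Say that $\x$
\emph{accepts} the index $j$ if $\xi_j\le P_\x(\bs_j)$, and let $\alpha(\x)=\bs_j$
for the first such $j$. If the first index accepted by $\x$ or by $-\z$ is accepted
by both, then their hash values agree. Therefore, for every $\bs$:
\begin{equation}\label{eq:corr}
\Pr[\alpha(\x)=\alpha(-\z)=\bs]
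\ge\frac{\min\{P_\x(\bs),P_{-\z}(\bs)\}}{\sum_{\bs'}\max\{P_\x(\bs'),P_{-\z}(\bs')\}}
\ge\frac12\min\{P_\x(\bs),P_{-\z}(\bs)\}.
\end{equation}

Put $a=r-d$. Consider the vectors $\bs$ that agree with $\x$ on all $d$
coordinates where $\x$ and $\z$ differ, and on exactly $\lfloor a/2\rfloor$ of the
others. There are $\binom a{\lfloor a/2\rfloor}\ge2^a/(r+1)$ of them, and each
satisfies $\inner{\bs,\x-\z}=2d$. Such a vector agrees with $\x$ in
$d+\lfloor a/2\rfloor$ coordinates, and with $-\z$ in $d+\lceil a/2\rceil$. Hence:
\[
\min\{P_\x(\bs),P_{-\z}(\bs)\}=\frac{4^{d+\lfloor a/2\rfloor}}{5^r}\ge\frac{4^d\,2^a}{2\cdot5^r}.
\]
Summing Eq.~\eqref{eq:corr} over these vectors gives at least
$4^{d+a}/(4(r+1)5^r)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:enc}]
Draw independent maps $\alpha_1,\dots,\alpha_J$ from Lemma~\ref{lem:hash}, one for
each block. For $0\le t\le n$ and $0\le\mu\le2n$, consider the equations:
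\[
\alpha_j(\x^j)=\alpha_j(-\z^j)\ \ \text{for all }j,\qquad
\sum_j\inner{\alpha_j(\x^j),\x^j}-\sum_j\inner{\alpha_j(-\z^j),\z^j}=2t,\qquad
m=\mu .
\]
Every term depends on one block of $\x$ or on one block of $\z$, so these equations
form a test on the encoded input. Give it priority $t$ and sign $\sg(\mu,t)$.

If the test fires, let $\bs\in\{\pm1\}^n$ be the concatenation of the common hash
values. The second equation then reads $\inner{\bs,\bq}=t$, so $t\le d$ by
Eq.~\eqref{eq:wit}. If the event of Lemma~\ref{lem:hash} occurs in every block, then
the test with $t=d$ and $\mu=m$ fires. For each input, this has probability at least
\[
\pi=(4/5)^n(4\beta+4)^{-J}=(4/5)^n\cdot2^{-O(n\log\log n/\log n)} .
\]
By Lemma~\ref{lem:cover}, some $\lceil2n/\pi\rceil$ choices of the maps serve all
$4^n$ inputs. Taking all their tests and applying Lemma~\ref{lem:rank} gives width
at most $2(n+1)(2n+1)\lceil2n/\pi\rceil$.
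\end{proof}

\subsection{Limits of Lower Bounds from Variance}

Since $\log_2(5/4)<0.322$, we obtain:

\begin{corollary}\label{cor:var}
For all large even $n$, there is an orthogonal family $\ca$ on at most $n^2$ bits,
with $\Var(\ca)=2^{-n}$, whose induced function has zero hinge loss under a
depth-two ReLU network of width at most $\Var(\ca)^{-0.322}$.
\end{corollary}

The same proof limits arguments based on two-party communication. Call a matrix of
the form $[\mathbf 1[A(\x)=B(\z)]]$ an \emph{equality matrix}, where $A$ and $B$ are
arbitrary maps. Every test above is an equality matrix. Running the proof of
Theorem~\ref{thm:enc} with a single block of length $n$ gives:

\begin{corollary}
The $2^n\times2^n$ Walsh--Hadamard matrix is the entrywise sign of a linear
combination of $O(n^4(5/4)^n)$ equality matrices.
\end{corollary}

So a lower bound that uses nothing about a threshold gate except its decomposition
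into polynomially many equality matrices cannot exceed $\poly(n)(5/4)^n$ for inner
product, even in the standard encoding.

Theorems~\ref{thm:free}, \ref{thm:hid} and~\ref{thm:enc} use only the fact that $F$
is determined by $(m,d)$. They therefore hold for every predicate of the Hamming
distance, and for every predicate of the intersection size. We do not know whether
the standard encoding of inner product also admits width $2^{(1/2-\delta)n}$ for
some $\delta>0$. Nor do we know whether the exponent in Corollary~\ref{cor:var} can
be made arbitrarily small.

\end{document}
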